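# How many honest graders does ordinal peer grading need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ordinal peer grading, each of $n$ students ranks a random bundle of $k$ exam papers, and these partial rankings are merged into one. We determine, up to constant factors, the best accuracy that can be guaranteed when most of the students collude. A fraction $\alpha\le 1/2$ of the class, fixed before the bundles are drawn, grades honestly, either perfectly or with Mallows-like noise. The others report arbitrarily. Afterwards, a professional grader correctly compares $q$ pairs of papers. For fixed $\alpha$ and noise level, large $k$, and sufficiently large $n$, the minimax expected fraction of misordered pairs is
$$\Theta\Big(\big(k^{-r}\log k\big)^{1/(r-1)}\Big).$$
Here $r=\lfloor 1/\alpha\rfloor$ if $q$ is any constant that is at least $\lfloor 1/\alpha\rfloor^2-1$, and $r=\lfloor\log_2(1/\alpha)\rfloor+1$ if $q$ lies between a polynomial in $k$ and $o(n)$. Thus any constant fraction of honest students suffices for error $o(1/k)$, which Borda does not achieve even when everybody grades perfectly. With the larger budget, any fraction above one quarter suffices for error $O(k^{-2}\log k)$. The results are information-theoretic: our rules use exhaustive search.

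## 1 Introduction

A massive open online course can attract far more students than its staff can assess. In *ordinal peer grading*, the students do the assessing. Each of them ranks a bundle of $k$ exam papers, each paper goes to $k$ students, and an aggregation rule merges the partial rankings. The *error* of the outcome is the fraction of pairs of papers that it orders differently from the ground truth.

Caragiannis, Krimpas, and Voudouris [3] proved that, with perfect graders and suitable bundles, Borda has error $O(1/k)$. In [4], they introduced type-ordering rules, which judge a paper only by the ranks it receives. They showed how to optimize over these rules in the limit of a large class, and that Borda is the best of them for perfect graders. In that limit a Borda score is a shifted binomial variable with $k(k-1)$ trials, so error of order $1/k$ is the best that these rules offer. The paper [4] closes with questions about broader classes of rules, the use of a few professional graders, students who drop out, and students who grade strategically.

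We treat these questions in a single model. Only a fraction $\alpha$ of the students is honest, and the honest students may make mistakes. Everybody else belongs to a coalition that knows the ground truth, the bundles, and the honest reports. The rule is unrestricted and may ask a professional to compare $q$ pairs of papers.

We find the optimal error for every $\alpha\le1/2$ and for two ranges of $q$. It is always of order
$$\varepsilon_r=\left(\frac{\log k}{k^r}\right)^{1/(r-1)}$$
for an integer $r\ge2$. If $q$ is a sufficiently large constant, $r$ increases by one at each of $\alpha=1/3,1/4,1/5,\dots$ (Theorem 1). If $q$ is a sufficiently large polynomial in $k$, it increases only at $\alpha=1/4,1/8,1/16,\dots$, and a further $o(n)$ comparisons do not improve the order of the error (Theorem 2).

| honest fraction | constant budget | budget polynomial in $k$ |
|---|---|---|
| $1/3<\alpha\le1/2$ | $k^{-2}\log k$ | $k^{-2}\log k$ |
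| $1/4<\alpha\le1/3$ | $k^{-3/2}\log^{1/2}k$ | $k^{-2}\log k$ |
| $1/5<\alpha\le1/4$ | $k^{-4/3}\log^{1/3}k$ | $k^{-3/2}\log^{1/2}k$ |
| $\alpha=1/100$ | $k^{-100/99}\log^{1/99}k$ | $k^{-7/6}\log^{1/6}k$ |

The rates have a short explanation. Suppose that the coalition picks $\varepsilon n$ target papers and invents a false position for each. A bundle with $j$ targets can then be ranked in $2^j$ ways. If $\alpha\le2^{-j}$, the coalition can make all of them equally likely. So, for the first $r$ with $\alpha>2^{-r}$, only bundles with at least $r$ targets are informative. There are typically about $n(\varepsilon k)^r$ of these. The coalition has about $\varepsilon n\log k$ bits of freedom in choosing its targets, which it can spend on avoiding such bundles. The two quantities balance at $\varepsilon=\varepsilon_r$.

Most of our work goes into showing that no attack does better. The informative bundles are a vanishing fraction of all bundles, and they are far too few for a union bound over rankings. Moreover, a report reveals only relative order, and papers may be displaced by any distance. We first group the rankings that could explain the reports into a bounded number of clusters. Within a cluster, we isolate one scale of displacement at which the remaining ambiguity is described by small sets of papers. We then count patterns at that scale.

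The closest earlier work is on adversarial crowdsourcing. Steinhardt, Valiant, and Charikar [17] showed that an honest minority and a few verified ratings suffice to select nearly the best items, with a workload independent of $n$. They use cardinal ratings and obtain accuracy $O(k^{-1/4})$. Their algorithm is efficient and their honest raters may be noisier than ours, so the guarantees are not directly comparable. Meister and Valiant [14] found the threshold $2^{-r}$ for workers who each report $r$ Boolean values, using on the order of $n^r$ workers. The idea of counting $2^r$ patterns is theirs. Producing a short list of candidates and selecting from it with verified data is the approach of Charikar, Steinhardt, and Valiant [6].

For rankings, Mao, Weed, and Rigollet [12] determined the minimax error of noisy sorting without malicious graders. Liu and Moitra [11] gave a robust estimator for the Mallows model with complete rankings and a minority of corrupted voters. Other work discourages manipulation through rewards [7] or impartiality [5]. We make no assumption about what the coalition wants.

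Section 2 describes the model. Section 3 states the theorems and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 lists open problems. The appendices contain the probabilistic estimates.

## 2 Preliminaries

Students and their papers are indexed by $[n]$. A *ranking* is a bijection $f:[n]\to\{1/n,2/n,\dots,1\}$, where $f_v$ is the position of paper $v$ and smaller is better. We write $K(f,g)$ for the fraction of pairs that are *discordant*, that is, ordered differently by $f$ and $g$. The Diaconis–Graham inequality [8] gives
$$\frac1n\sum_v|f_v-g_v|\le K(f,g).\tag{1}$$
Logarithms are natural unless a base is shown. *With high probability* (whp) means with probability tending to $1$ as $n\to\infty$ with $k$ fixed. We use standard concentration inequalities [2], including bounded differences for independent variables and for random permutations [13].

### 2.1 Forming the bundles

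The *bundle graph* is uniformly random among the assignments in which every student receives $k$ distinct papers other than her own and every paper goes to $k$ students. The ground truth $f^*$ and a set $H^*$ of at least $\alpha n$ *honest* students are fixed before this graph is drawn. They are otherwise arbitrary, so honesty and grading ability may be correlated with success in the exam.

### 2.2 Modelling the graders

For two orderings of a bundle, let $d(\cdot,\cdot)$ be their number of discordant pairs. Let $\lambda\in(0,1]$. A grader is *$\lambda$-reliable* if, on a bundle with true order $\tau$, her report $y$ satisfies
$$\Pr[d(y,\sigma)\le d(y,\tau)]\le\lambda^{-1}e^{-\lambda d(\sigma,\tau)}\quad\text{for every ordering }\sigma\text{ of the bundle.}\tag{2}$$
Honest students are $\lambda$-reliable and report independently given the bundle graph. Their report distributions may differ and are unknown to the rule. Perfect graders satisfy (2) for every $\lambda$. A *Mallows grader* with parameter $\phi$ reports $y$ with probability proportional to $\phi^{d(y,\tau)}$.

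**Lemma 1.** *For every $\phi_0\in(0,1)$ there is a $\lambda>0$, independent of $k$, such that all Mallows graders with $\phi\le\phi_0$ are $\lambda$-reliable.*

The proof is in Appendix A. In the Mallows population of [4], the parameter varies continuously over $[0,1]$. This population is covered by counting an arbitrarily small fraction of the weakest graders as dishonest.

The reports of the remaining students are an arbitrary randomized function of $f^*$, $H^*$, the bundle graph, and the honest reports. A student who drops out is counted as dishonest, and her report is filled in arbitrarily.

### 2.3 Aggregation rules

A rule knows $\alpha$ and $\lambda$ and sees the bundle graph and the reports. It may then toss coins and ask, adaptively, for the true order of at most $q$ pairs of papers. It outputs a ranking $\hat f$. We denote by $\mathrm{err}(q)$ the infimum over rules of the worst-case value of $\mathbb E\,K(\hat f,f^*)$. The worst case is over $f^*$, $H^*$, the honest report distributions, and the strategy of the coalition.

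## 3 Shortlisting rules and their theoretical analysis

In both theorems, $\alpha\in(0,1/2]$ and $\lambda\in(0,1]$ are fixed, and $c,c',k_0$ are positive constants that depend only on them.

**Theorem 1.** *Let $r=\lfloor1/\alpha\rfloor$. For every $k\ge k_0$, every $q\ge r^2-1$, and all sufficiently large $n$,*
$$\frac{c\,\varepsilon_r}{q+1}\le\mathrm{err}(q)\le c'\varepsilon_r.$$

**Theorem 2.** *Let $r=\lfloor\log_2(1/\alpha)\rfloor+1$. For every $k\ge k_0$, all sufficiently large $n$, and every $q$ with $k^{21}\le q\le c\,\varepsilon_rn$,*
$$c\,\varepsilon_r\le\mathrm{err}(q)\le c'\varepsilon_r.$$

For $\alpha\le1/3$ the two values of $r$ differ. Theorem 1 then shows that $k^{\Omega(1)}$ comparisons are necessary for the accuracy of Theorem 2. We have not optimized the exponent $21$.

### 3.1 A framework for the analysis

Let $r\ge2$ be the integer of the theorem being proved, and let $\varepsilon=\varepsilon_r$. We will use
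$$\varepsilon^{r-1}k^r=\log k,\qquad k^{-2}\log k\le\varepsilon\le1/k.\tag{3}$$
Set
$$L=\lfloor1/\alpha\rfloor,\quad \beta=\frac{(L+1)\alpha-1}{2(L+1)^2},\quad s=\frac{1000\log k}{\lambda k},\quad \ell=\Big\lfloor\frac k{4r}\Big\rfloor,\quad m=r\ell,\quad M=k^3.$$
Two constants $c_0,B\ge1$ are fixed in Appendix B. After them we choose a large constant $C$, then a large $k$, and finally a large $n$. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides constants that depend on $\alpha$ and $\lambda$, but never on $C$.

**Cores and tests.** A *core* is a sequence of $m$ papers, cut into $r$ *blocks* of length $\ell$. For a function $\psi$ of a core, $\mathbb E\psi$ is its mean when the entries are independent and uniform. The rule will draw a core $S_b$ for every student $b$, which is almost always a part of her bundle. For a set $H$ of students, put
$$\langle\psi\rangle_H=\frac1n\sum_{b\in H}\psi(S_b),\qquad\langle\psi\rangle=\langle\psi\rangle_{[n]}.$$

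A block *hits* a set of papers if it has an entry in the set. An *$x$-test* is a $0/1$ function of a core that depends only on which blocks hit which of $r+2$ given sets, each of size at most $xn$. Let
$$\xi(x,p)=\sqrt{p\,x\log k}+x\log k.$$

**Lemma 2.** *Given the bundle graph, the cores can be drawn so that whp the following hold for all $x\in[\varepsilon,1]$.*

*(a) Every $x$-test $\psi$ satisfies $\langle\psi\rangle\le\mathbb E\psi+c_0\,\xi(x,\mathbb E\psi)$.*

*(b) For $z\in\{0,1\}^r$, let $\Phi^z$ be any convex combination of $x$-tests of mean at most $(xk)^r$. Then $\langle\max_z\Phi^z\rangle\le\mathbb E\max_z\Phi^z+c_0\,\xi(x,(xk)^r)$.*

*(c) If $x\le\sqrt{\log k}/k$, then for every set of at most $xn$ papers, at most $c_0xn\log k$ cores have $\log k$ or more entries in the set.*

**Plausible rankings.** Two rankings are *$t$-close* if some set of at most $tn/k$ papers can be removed so that at most $tn^2k^{-2}\log k$ discordant pairs remain. Two rankings that are $B$-close to a third are $2B$-close to each other.

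The *rounded positions* of $f$ are $\bar f_v=\lceil Mf_v\rceil/M$. They induce an ordering of every bundle, with ties broken by index. A student *prefers $f$ to $g$* if her report is strictly nearer, in the distance $d$, to the ordering induced by $\bar f$ than to the one induced by $\bar g$.

A ranking $f$ is *plausible* if there is a set $H_f$ of students with the following properties.

- **(P1)** For each $b\in H_f$, the core $S_b$ lies in her bundle. Every interval of length $s$ in $[0,1]$ contains the $f$-positions of more than $2\log k$ entries of $S_b$. Whenever two entries satisfy $f_u+s\le f_v$, she reports $u$ ahead of $v$.
- **(P2)** For every ranking $g$ that is not $B$-close to $f$, all but at most $\beta n$ members of $H_f$ prefer $f$ to $g$.
- **(P3)** For every $x\in[\varepsilon,1]$ and every $x$-test $\psi$, we have $\langle\psi\rangle_{H_f}\ge\alpha\,\mathbb E\psi-c_0\,\xi(x,\mathbb E\psi)$.

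We fix one such set $H_f$ for each plausible $f$.

**Lemma 3.** *Whp the ground truth is plausible, whatever the coalition reports.*

Lemmas 2 and 3 are proved in Appendix B. For the rest of this section we assume their conclusions. Their failure adds only $o(1)$ to the expected error as $n\to\infty$.

**The rule.** Call two rankings *far* if $K(f,g)>C^3\varepsilon$. A *shortlisting rule* computes a maximal family of pairwise far plausible rankings, the *shortlist*, and uses the professional to select a member. By maximality, some member has error at most $C^3\varepsilon$. The main task is to show that the shortlist is short.

### 3.2 The structure of the shortlist

**Lemma 4.** *The shortlist can be partitioned into at most $L$ clusters, each consisting of pairwise $2B$-close rankings.*

*Proof.* If plausible rankings $f$ and $g$ are not $B$-close, then $|H_f\cap H_g|\le2\beta n$ by (P2), since nobody prefers each of them to the other. Applying (P3) to $\psi\equiv1$ gives $|H_f|\ge(\alpha-c_0\xi(\varepsilon,1))n$, and $\xi(\varepsilon,1)\to0$ as $k\to\infty$. If $L+1$ plausible rankings were pairwise not $B$-close, the union of their sets would have size at least
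$$\big((L+1)(\alpha-c_0\xi(\varepsilon,1))-L(L+1)\beta\big)n>n.$$
So a maximal subfamily of pairwise not $B$-close members has size at most $L$. Assign each member of the shortlist to a member of this subfamily to which it is $B$-close. ∎

Within a cluster, being far is caused by a few papers that move a long way. Let $\delta_{fg}(w)$ be the fraction of papers $v$ with $|f_v-g_v|\ge w$.

**Lemma 5.** *If $f$ and $g$ are $2B$-close, then $\delta_{fg}(s)\le3B/k$. If they are also far, then $\int_{6s}^1\delta_{fg}(w)\,dw\ge24C^2\varepsilon$.*

*Proof.* Let $X$ be the removed set, so $|X|\le2Bn/k$, and put $\Delta_v=|f_v-g_v|$. Paper $v$ lies in at least $n\Delta_v$ discordant pairs. If $v\notin X$ and $\Delta_v\ge s$, at least $sn/2$ of these pairs avoid $X$. There are therefore at most $8Bn\log k/(sk^2)\le Bn/k$ such papers. This proves the first claim.

A discordant pair $\{u,v\}$ satisfies $|f_u-f_v|\le\Delta_u+\Delta_v$. We count three kinds of discordant pairs.

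- At most $2Bn^2k^{-2}\log k$ avoid $X$.
- At most $4sn|X|$ meet $X$ and have both displacements below $s$.
- At most $4n\sum_{v:\Delta_v\ge s}\Delta_v=4n^2\big(s\delta_{fg}(s)+\int_s^1\delta_{fg}\big)$ have a displacement of at least $s$. Here each pair is charged to its more displaced paper.

With the first claim, this gives $K(f,g)=O\big(k^{-2}\log k+\int_{6s}^1\delta_{fg}\big)$. The second claim follows from (3) when $C$ is large. ∎

The next lemma selects the scale of displacement at which we work.

**Lemma 6.** *Let $\delta:[2s,1]\to[0,6B/k]$ be a non-increasing, left-continuous step function with integral at least $C^2\varepsilon$. Then there is a $\theta\ge Cs$ with $\delta(\theta)\ge C\varepsilon$ and*
$$\delta(w)\le(\theta/w)^2\delta(\theta)\quad\text{for all }w\in[2s,\theta].\tag{4}$$

*Proof.* The set of $w$ with $\delta(w)\ge C\varepsilon$ is a non-empty closed interval starting at $2s$. Let $\theta$ maximize $w^2\delta(w)$ on it. This gives (4). It also gives $\delta(w)\le C\varepsilon+(\theta/w)^2\delta(\theta)$ for $w\ge\theta$. Hence the integral is at most $C\varepsilon+12B\theta/k$. If $\theta<Cs$, this is $O(C\varepsilon)$, a contradiction for large $C$. ∎

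Finally, if a report fits two rankings, a displaced paper in the core drags many others along.

**Lemma 7.** *Let $b\in H_f\cap H_g$ and $w\ge6s$. If $S_b$ has an entry $v$ with $|f_v-g_v|\ge w$, then it has more than $2\log k$ entries $u$ with $|f_u-g_u|\ge w/2$.*

*Proof.* Say $f_v-g_v\ge w$. By (P1) for $f$, more than $2\log k$ entries $u$ have $f_u\in[f_v-2s,f_v-s]$, and all of them are reported ahead of $v$. By (P1) for $g$, each of them has $g_u<g_v+s$. So $f_u-g_u\ge w-3s\ge w/2$. ∎

### 3.3 A constant number of professional comparisons

Here $r=L$, so $(r+1)\alpha>1$.

**Lemma 8.** *Every cluster has at most $r$ members.*

*Proof.* Suppose that a cluster contains $r+1$ rankings. Starting with these as a single part, we split them into singletons in $r$ steps.

In step $i$, take a part $Q$ with at least two members. By Lemma 5, we may apply Lemma 6 to $\delta(w)=\max_{f,g\in Q}\delta_{fg}(w)$. Let $\theta_i$ be the resulting scale and let $\delta_i=\delta(\theta_i)$. Some two members of $Q$ differ by at least $\theta_i$ on $\delta_in$ papers. For each of these papers, the sorted list of its positions under the members of $Q$ has a gap of at least $\theta_i/r$. This gap splits $Q$ into two non-empty parts. Take the most frequent split $Q=Q'\cup Q''$, and let $T_i$ be the set of papers that produce it. Then $2^{-r-1}\delta_in\le|T_i|\le\delta_in$ and
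$$|f_v-g_v|\ge\theta_i/r\quad\text{for all }v\in T_i,\ f\in Q',\ g\in Q''.$$
Replace $Q$ by $Q'$ and $Q''$.

Let $\psi$ indicate that block $i$ hits $T_i$ for every $i$. This is an $x$-test for $x=\max_i\delta_i$. Since $C\varepsilon\le\delta_i=O(1/k)$, (3) gives
$$\mathbb E\psi=\Omega\Big(\prod_i\delta_ik\Big)=\Omega\big(xk(C\varepsilon k)^{r-1}\big)=\Omega(Cx\log k).$$
Consequently $\xi(x,\mathbb E\psi)=O(C^{-1/2})\,\mathbb E\psi$.

Suppose that $f$ and $g$ were separated in step $i$, that $b\in H_f\cap H_g$, and that $\psi(S_b)=1$. By Lemma 7, $S_b$ has more than $2\log k$ entries in $\{u:|f_u-g_u|\ge\theta_i/(2r)\}$. By (4), this set has size at most $4r^2xn$. So Lemma 2(c) gives $\langle\psi\rangle_{H_f\cap H_g}=O(x\log k)$.

Now use (P3) and Lemma 2(a) in the inequality
$$\sum_f\langle\psi\rangle_{H_f}\le\langle\psi\rangle+\sum_{f\ne g}\langle\psi\rangle_{H_f\cap H_g}.$$
After division by $\mathbb E\psi$, we get $(r+1)\alpha\le1+O(C^{-1/2})$. This is false for large $C$. ∎

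*Proof of the upper bound in Theorem 1.* The shortlist has at most $r^2$ members. Run a knockout tournament on them. In each match, ask the professional about a uniformly random pair on which the two rankings disagree, and keep the ranking that is right.

Suppose that the two rankings share $e$ wrong pairs and have $e_1$ and $e_2$ further wrong pairs. The expected number of wrong pairs of the winner is
$$e+\frac{2e_1e_2}{e_1+e_2}\le2\big(e+\min\{e_1,e_2\}\big).$$
So at most $r^2-1$ comparisons give expected error at most $2^{r^2}C^3\varepsilon$. ∎

*Remark.* If $\alpha>1/2$, use the framework with $r=2$. There is one cluster. The proof of Lemma 8, applied to two rankings with $T_2=T_1$, shows that the cluster has one member. So an honest majority gives error $O(k^{-2}\log k)$ without any professional.

### 3.4 Polynomially many professional comparisons

Here $r=\lfloor\log_2(1/\alpha)\rfloor+1$, so $2^r\alpha>1$. We show that a very large cluster would force each of $2^r$ mutually exclusive patterns to be reported with frequency about $\alpha$.

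For a random ranking $f$ and a core $(v_1,\dots,v_m)$, consider the total variation distance between the law of $(\bar f_{v_1},\dots,\bar f_{v_m})$ and the product of its marginals. Call $f$ *nearly independent* if this distance has mean at most $k^{-7}$ over a uniformly random core. The following is the pinning argument of Montanari [15] and of Raghavendra and Tan [16].

**Lemma 9.** *Every family of at least $\exp(k^{18})$ rankings has a subfamily of size at least two whose uniformly random member is nearly independent.*

*Proof.* Let $f$ be uniform in the family, and let $v_1,v_2,\dots$ be independent uniform papers. Let $h_t$ be the entropy of $\bar f_{v_{t+1}}$ given these papers and $\bar f_{v_1},\dots,\bar f_{v_t}$. The sequence $h_t$ is non-increasing and lies in $[0,\log M]$. So some $t\le mk^{16}$ has $h_t-h_{t+m}\le k^{-16}\log M$.

Condition on the first $t$ papers and their rounded positions. Then $f$ is uniform in a subfamily. The expected Kullback–Leibler divergence between the law of the next $m$ rounded positions and the product of its marginals is
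$$\sum_{j=0}^{m-1}(h_t-h_{t+j})\le mk^{-16}\log M.$$
By the inequalities of Pinsker and Jensen, the expected total variation distance is at most $k^{-7}/3$. So the subfamily gives near independence with probability at least $2/3$. It is a singleton with probability at most $M^t\exp(-k^{18})<1/2$. ∎

**Lemma 10.** *Every cluster has fewer than $\exp(k^{18})$ members.*

*Proof.* Suppose otherwise. Let $f$ and $g$ be independent uniform members of the subfamily given by Lemma 9.

*Step 1: choosing a scale.* Let $c_v$ be a median of $\bar f_v$. Put
$$\delta^\pm(w)=\frac1n\sum_v\Pr[\pm(\bar f_v-c_v)\ge w],\qquad\delta(w)=\max\{\delta^+(w),\delta^-(w)\}.$$
For $w\ge2s$, the median property and Lemma 5 give $\delta(w)\le2\,\mathbb E\delta_{fg}(s)\le6B/k$. In the other direction, for $w\ge s$,
$$|f_v-g_v|\ge w\ \Longrightarrow\ \max\{|\bar f_v-c_v|,|\bar g_v-c_v|\}\ge w/3.\tag{5}$$
Hence $\mathbb E\delta_{fg}(w)\le4\delta(w/3)$. The rankings $f$ and $g$ are distinct, and so far, with probability at least $1/2$. Lemma 5 therefore gives $\int_{2s}^1\delta\ge C^2\varepsilon$.

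Let $\theta$ be given by Lemma 6, and from now on write $\delta$ for $\delta(\theta)$. We assume $\delta=\delta^+(\theta)$, as the other sign is treated identically. Put $p=(\delta k)^r$. Since $\delta\ge C\varepsilon$, (3) gives
$$k^{-3}\le\delta\log k\le p/C,\qquad \xi\big(3\delta,(3\delta k)^r\big)=O(p/\sqrt C).\tag{6}$$

*Step 2: the tests.* Let $\kappa=e^{-2B}/12$, take $C\ge24/\kappa$, and define
$$D_f=\{v:\bar f_v-c_v\ge\theta\},\qquad D'_f=\{v:\bar f_v-c_v\ge(1-\kappa)\theta\},$$
$$Y_f=\{v:|\bar f_v-c_v|\ge\kappa\theta/12\}.$$
We have $\mathbb E|D_f|=\delta n$. By (4), $\mathbb E|D'_f|\le(1+3\kappa)\delta n$ and $\mathbb E|Y_f|\le288\kappa^{-2}\delta n$.

Call $f$ *typical* if $|D'_f|\le3\delta n$ and $|Y_f|\le300\kappa^{-2}\delta n$. By near independence, $|D'_f|/n$ and $|Y_f|/n$ have variance at most $k^{-7}$. Since $\delta\ge k^{-2}$, Chebyshev's inequality shows that $f$ is atypical with probability at most $2k^{-3}$.

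For $z\in\{0,1\}^r$ and typical $f,g$, let $\psi^z_{fg}$ indicate that

- every block $i$ with $z_i=1$ hits $D_f$ and misses $D'_g$, and
- every block $i$ with $z_i=0$ hits $D_g$ and misses $D'_f$.

If $f$ or $g$ is atypical, let $\psi^z_{fg}=0$. These are $3\delta$-tests of mean at most $(3\delta k)^r$, and $\sum_z\psi^z_{fg}\le1$. Let $\Phi^z$ be the average of $\psi^z_{fg}$ over $f$ and $g$.

*Step 3: all patterns are about equally likely.* Fix a core, and replace the rounded positions of its entries by independent draws from their marginals. Let $P_i$ and $P'_i$ be the resulting probabilities that block $i$ hits $D_f$ and $D'_f$. After this replacement for both $f$ and $g$, the two conditions of Step 2 hold with probability
$$\Pi=\prod_{i=1}^rP_i(1-P'_i),$$
whatever $z$ is. Near independence and the bound on atypical rankings give, for every $z$,
$$\mathbb E|\Phi^z-\Pi|\le2k^{-7}+4k^{-3}=O(p/C).\tag{7}$$

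The blocks of a uniformly random core are independent, so $\mathbb E\Pi=a^r$ with $a=\mathbb E[P_1(1-P'_1)]$. The numbers $\pi_v=\Pr[v\in D_f]$ have average $\delta$. They are at most $1/2$, because $c_v$ is a median. So $(1-\pi_v)^2$ has average at most $1-3\delta/2$. Using $\delta\ell\le B$, we get
$$\mathbb E[P_1(1-P_1)]\ge(1-\delta)^\ell-(1-3\delta/2)^\ell\ge\frac{\delta\ell}2e^{-2B}=6\kappa\delta\ell.$$
Also $\mathbb E[P'_1-P_1]\le3\kappa\delta\ell$. Hence $a\ge3\kappa\delta\ell$, and $a^r=\Omega(p)$.

*Step 4: a report supports only one pattern.* Say that student $b$ *supports* $f$ if $b\in H_f$ and $S_b$ has fewer than $\log k$ entries in $Y_f$. For typical $f$, Lemma 2(c) shows that all but $O(\delta n\log k)$ members of $H_f$ support $f$.

Suppose that $b$ supports both $f$ and $f'$. Then no entry of $S_b$ lies in $D_f\setminus D'_{f'}$. Indeed, such an entry $v$ would have $|f_v-f'_v|\ge\kappa\theta/2$. Lemma 7 and (5) would then place more than $2\log k$ entries in $Y_f\cup Y_{f'}$.

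Define $z(b)\in\{0,1\}^r$ by setting $z(b)_i=1$ if block $i$ of $S_b$ hits $D_f$ for some $f$ that $b$ supports. If $z(b)_i=1$, the block hits $D'_f$ for every $f$ that she supports. If $z(b)_i=0$, it misses $D_f$ for every such $f$. So whenever $b$ supports $f$, we have $\psi^z_{fg}(S_b)=0$ for all $g$ and all $z\ne z(b)$.

*Step 5: counting.* Let $\Sigma$ be the average over $f$ and $g$ of $\sum_z\langle\psi^z_{fg}\rangle_{H_f}$. By (P3), (6), and (7),
$$\Sigma\ge\alpha\sum_z\mathbb E\Phi^z-O(p/\sqrt C)\ge2^r\alpha\,a^r-O(p/\sqrt C).$$
By Step 4, Lemma 2(b), (6), and (7),
$$\Sigma\le\langle\max_z\Phi^z\rangle+O(\delta\log k)\le a^r+O(p/\sqrt C).$$
Since $a^r=\Omega(p)$, we get $2^r\alpha\le1+O(C^{-1/2})$. This is false for large $C$. ∎

*Proof of the upper bound in Theorem 2.* The shortlist has at most $L\exp(k^{18})$ members, and one of them has error at most $t=C^3\varepsilon$. Ask the professional about $q_0=k^{21}$ independent uniformly random pairs, and select a member that contradicts the fewest answers.

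By Chernoff bounds, the good member contradicts more than $2tq_0$ answers with probability at most $e^{-tq_0/3}$. A member with error above $8t$ contradicts at most $2tq_0$ answers with probability at most $e^{-tq_0}$. Since $tq_0\ge k^{19}$, a union bound gives expected error at most $8t+k^{-3}$. ∎

## 4 Optimality of the error bounds

The lower bounds hold even when the honest students grade perfectly.

### 4.1 Choosing the targets

Call a set of papers *scattered* if no bundle contains $r$ of them.

**Lemma 11.** *For fixed $r\ge2$ and large $k$, whp there is a scattered set of size at least $\varepsilon_rn/40$.*

*Proof.* As explained in Appendix B.1, it suffices to prove this when $k$ copies of every paper are placed uniformly at random into the $nk$ slots of the bundles. Let $t=\varepsilon_r/32$. Reveal the slots of the papers one paper at a time. Call a bundle *full* if it contains $r-1$ accepted papers, and accept a new paper if it enters no full bundle. Stop when $\lfloor tn\rfloor$ papers have been accepted or $\lfloor n/4\rfloor$ have been revealed. The accepted set is scattered.

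At most $tkn\le n/4$ bundles are ever full. So at least $nk/2$ free slots always lie in bundles that are not full. Given the past, an accepted paper occupies a uniformly random $k$-subset of these slots, and so it enters a given bundle with probability at most $2k/n$. Hence a given bundle becomes full with probability at most
$$(2tk)^{r-1}\le\frac{\log k}{16k}.$$
With probability at least $1/2$, the number of full bundles therefore never exceeds $n\log k/(8k)$.

While this bound holds, each new paper is accepted with probability at least $(1-\log k/(4k))^k\ge k^{-1/2}$. Since $t\le1/k$, the probability that the bound holds throughout and fewer than $\lfloor tn\rfloor$ papers are accepted is $o(1)$. So a scattered set of size $\lfloor tn\rfloor$ exists with probability at least $1/3$.

The maximum size of a scattered set changes by at most two when the contents of two slots are swapped. It is therefore within $o(n)$ of its mean whp, and the lemma follows. ∎

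### 4.2 The attack

Let $T$ be a scattered set of size $\lceil\varepsilon_rn/40\rceil$, chosen as a function of the bundle graph. (If there is none, take $T=\emptyset$.) Let $\mathcal W$ be a family of subsets of $T$ whose members have at most $N$ different intersections with each bundle, where $N\le1/\alpha$. Draw $W\in\mathcal W$ uniformly.

Independently, draw a uniform $\zeta_v\in[0,1)$ for every paper. The *value* of $v$ is $\zeta_v+1/2\pmod1$ if $v\in W$, and $\zeta_v$ otherwise. The ground truth sorts the papers by value. It is uniformly random and independent of the bundle graph.

Every student $b$ draws an independent uniform $z_b\in\mathbb Z_N$, and she is honest if $z_b=0$. The possible intersections with her bundle are labelled by distinct elements of $\mathbb Z_N$, and unused labels stand for the empty set. She adds $z_b$ to the label of the true intersection, and ranks her bundle as if the result were the label of the true intersection. Honest students thus report perfectly. Yet, given $\zeta$ and the bundle graph, the reports are independent of $W$.

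We strengthen the rule by giving it $\zeta$, and by answering each comparison with the membership of both papers in $W$. From its output $\hat f$, let $\hat W$ be the set of $v\in T$ for which $\hat f_v$ is nearer to the shifted value than to $\zeta_v$. Whp every true position is within $|T|/n+o(1)\le1/20$ of the paper's value. In that case (1) gives
$$K(\hat f,f^*)\ge\frac{|W\triangle\hat W|}{5n}.\tag{8}$$

For large $n$, at least $\alpha n$ students are honest with probability at least $1/3$. Conditioned on this event, our construction is a mixture of scenarios allowed by Section 2. It is therefore enough to show that $|W\triangle\hat W|$ is large with probability at least $4/5$.

*Proof of the lower bound in Theorem 2.* Let $\mathcal W$ contain all subsets of $T$, and let $N=2^{r-1}\le1/\alpha$. If $q\le|T|/4$, the membership of at least $|T|/2$ papers of $T$ is never revealed. These memberships are independent fair bits given all that the rule sees. So $|W\triangle\hat W|\ge|T|/5$ whp, and (8) gives expected error $\Omega(\varepsilon_r)$. ∎

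*Proof of the lower bound in Theorem 1.* Let $\mathcal W$ consist of $J=10(q+1)$ disjoint subsets of $T$, each of size $\lfloor|T|/J\rfloor$. A bundle meets at most $r-1$ of them, so we can take $N=r\le1/\alpha$.

Fix the bundle graph, $\zeta$, the reports, and the coins of the rule. Consider the run in which every queried paper is declared to be outside $W$. It touches at most $2q$ members of $\mathcal W$, and it is the actual run whenever $W$ is not among them. Its output satisfies $|W\triangle\hat W|<|W|$ for at most one member $W$. So $|W\triangle\hat W|\ge\lfloor|T|/J\rfloor$ with probability at least $1-(2q+1)/J\ge4/5$. By (8), the expected error is $\Omega(\varepsilon_r/(q+1))$. ∎

*Remark.* Every $k$-regular bundle graph has a scattered set of size at least $k^{-r/(r-1)}n/2$. To find one, keep each paper with probability $k^{-r/(r-1)}$ and delete one paper from each kept $r$-subset of a bundle. So both lower bounds hold, without their logarithmic factor, for every distribution over $k$-regular bundle graphs.

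## 5 Open problems and further research

Our rules take exponential time, and their constants are far too large for a bundle size such as $k=6$. The main open question is which of the rates can be achieved efficiently. For $\alpha<1/4$, the coalition can arrange that a bundle with three targets reveals only a noisy parity of their status. This suggests a computational obstacle, but we have not proved one.

We have not determined the optimal error for budgets between the two ranges of $q$, nor whether the logarithm is needed when the majority is honest. It would also be interesting to treat honest graders who often misplace a paper by a long way, such as the random utility graders of [4]. They do not satisfy (2) with $\lambda$ independent of $k$, and we expect the thresholds to depend on their noise.

## A Reliable graders

*Proof of Lemma 1.* Let $P_\tau$ and $P_\sigma$ be the Mallows laws centred at $\tau$ and $\sigma$, and let $d=d(\sigma,\tau)\ge1$. On the event in (2) we have $P_\tau(y)\le P_\sigma(y)$. So its probability is at most $P_\tau(\mathcal E^c)+P_\sigma(\mathcal E)$ for any event $\mathcal E$. We find an $\mathcal E$ for which this is at most $4e^{-c_1d}$, where $c_1>0$ depends only on $\phi_0$.

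Consider the graph of the $d$ pairs on which $\sigma$ and $\tau$ disagree. Choose an integer $j$ with $2^{1/j}\le\phi_0^{-1/16}$. Call a paper *heavy* if its degree is at least $j$, and let $h$ be the total degree of the heavy papers.

Suppose first that $h\ge d/2$. Let $I_\tau(y)$ be the sum, over heavy $v$, of the number of pairs containing $v$ on which $y$ and $\tau$ disagree. Define $I_\sigma(y)$ likewise. Then $I_\tau+I_\sigma\ge h$. Take $\mathcal E=\{I_\tau<h/2\}$.

Under $P_\tau$, count for each paper the better papers that it overtakes. These counts are independent truncated geometric variables with ratio $\phi$ [9]. By symmetry, so are the counts of worse papers that overtake it. Each such variable $G$ satisfies $\mathbb E\phi_0^{-G/2}\le1+\sqrt{\phi_0}\le2$. There are at most $h/j$ heavy papers, so
$$P_\tau(I_\tau\ge h/2)\le2\cdot2^{h/j}\phi_0^{h/8}\le2\phi_0^{d/32}.$$
The same bound holds for $P_\sigma(I_\sigma\ge h/2)$, which is at least $P_\sigma(\mathcal E)$.

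Suppose now that $h<d/2$. More than $d/2$ edges join papers of degree below $j$, so there is a matching with at least $d/(4j)$ edges. Swapping two papers that are in the wrong order decreases the distance to the centre. Hence, even given the orientations of the other matched pairs, each matched pair is ordered as in the centre with probability at least $1/(1+\phi_0)>1/2$. Let $\mathcal E$ be the event that more than half of the matched pairs are ordered as in $\tau$. Stochastic domination and Hoeffding's inequality give the required bound. ∎

**Lemma 12.** *A $\lambda$-reliable grader reverses two papers whose true ranks in the bundle differ by $j$ with probability at most $2\lambda^{-1}e^{-\lambda j}$.*

*Proof.* Let $u$ be the better paper and $v$ the worse. Obtain $\sigma_1$ from $\tau$ by moving $u$ just behind $v$, and $\sigma_2$ by moving $v$ just ahead of $u$. Each move changes $j$ pairs. If $y$ puts $v$ ahead of $u$, then every paper between them in $\tau$ is ahead of $u$ or behind $v$ in $y$. So, for some $i$, the report agrees with $\sigma_i$ on at least half of the $j$ changed pairs. This means $d(y,\sigma_i)\le d(y,\tau)$, and (2) applies. ∎

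## B Formal analysis of the random bundles

### B.1 Drawing the cores

A *configuration* places $k$ copies of every paper uniformly at random into the $nk$ slots of the bundles. It is *valid* if nobody receives her own paper or two copies of one paper. For fixed $k$, the probability of validity is bounded away from zero as $n\to\infty$ [1], and a valid configuration is a uniformly random bundle graph. So events that hold whp for configurations still hold whp after conditioning on validity.

We generate a configuration together with cores. Write independent uniform papers into the first $\lfloor nk/2\rfloor$ places of a list of length $nk$. A place is *spoiled* if its paper has already appeared $k$ times. Overwrite the spoiled places and fill the empty ones so that every paper appears exactly $k$ times. Then map places to slots by an independent uniform bijection. The result is a uniformly random configuration.

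If student $b$ receives at least $m$ of the first $\lfloor nk/2\rfloor$ places, let $S_b$ consist of the original papers in the first $m$ of them. Otherwise let $S_b$ consist of fresh uniform papers. Before conditioning on validity, all entries of all cores are independent and uniform. The rule draws the cores from their conditional law given the bundle graph.

By Chernoff bounds, the expected numbers of spoiled places and of students with too few places are at most $ne^{-\Omega(k)}$. By bounded differences, both numbers are within $o(n)$ of their means whp. The expected number of cores with a repeated entry is $O(k^2)$. So whp all but $k^{-4}n$ cores consist of distinct papers from their owner's bundle.

### B.2 Proof of Lemma 2

At the cost of constant factors, it suffices to consider $x$ of the form $2^j\varepsilon$. By (3), there are at most $k^{2xn}$ sets of size at most $xn$. So there are at most $k^{5rxn}$ different $x$-tests.

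(a) Fix a test $\psi$ and a set $H$ of students. Bernstein's inequality gives
$$\Big|\langle\psi\rangle_H-\frac{|H|}n\,\mathbb E\psi\Big|\le6r\,\xi(x,\mathbb E\psi)\tag{9}$$
except with probability $2k^{-6rxn}$. So whp (9) holds for all tests, both for $H=[n]$ and for $H=H^*$.

(b) Let $p=(xk)^r$, and let $\Psi$ be the set of $x$-tests of mean at most $p$. Let $F$ be the supremum of $\langle\max_z\Phi^z\rangle-\mathbb E\max_z\Phi^z$ over all admissible $(\Phi^z)$.

Taking a convex hull does not change Rademacher complexity. The complexity of a pointwise maximum of classes is at most the sum of their complexities, by the contraction principle and the identity $\max\{u,v\}=(u+v+|u-v|)/2$. So symmetrization, with independent uniform signs $\omega_b$, gives
$$\mathbb EF\le\frac{2^{r+1}}n\,\mathbb E\max_{\psi\in\Psi}\sum_b\omega_b\psi(S_b).$$
For $0<t\le1$ we have $\mathbb Ee^{t\omega_b\psi(S_b)}\le e^{t^2p}$. The expected maximum is therefore at most $5rxn\log k/t+tnp$. Take $t=\sqrt{x\log k/p}$, which is at most $1$ by (3). This gives $\mathbb EF=O(\xi(x,p))$. Changing one core changes $F$ by at most $1/n$, so $F\le\mathbb EF+o(1)$ whp.

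(c) A core has $\log k$ or more entries in a given set with probability at most $(exm/\log k)^{\log k}\le k^{-3}$. The number $Z$ of such cores thus satisfies $\mathbb Ee^Z\le\exp(2nk^{-3})$. So $\Pr[Z\ge4xn\log k]\le k^{-3xn}$, and a union bound over the sets completes the proof. ∎

### B.3 Proof of Lemma 3

Write $f=f^*$, and let $H_f$ be the set of honest students who satisfy the conditions in (P1).

**Properties (P1) and (P3).** Every interval of length $s$ contains one of at most $k$ fixed intervals of length $s/2$. The expected number of entries of a core whose positions lie in a given one of these is at least $ms/3\ge64\lambda^{-1}\log k$. So, except with probability $k^{-7}$, every interval of length $s$ contains at least $32\lambda^{-1}\log k$ entries.

Suppose that this holds for an honest student whose core consists of distinct papers of her bundle. By Lemma 12, she reverses some two entries at distance at least $s$ with probability $O(k^{-30})$. It follows that whp $|H^*\setminus H_f|\le k^{-3}n$. Together with (9) for $H^*$, this proves (P3) for any $c_0\ge7r$.

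**Property (P2).** Let $\gamma=\beta/6$ and $\Lambda=n\log k/k$. Preference depends on $g$ only through $\bar g$, which has at most $k^{3n}$ possible values. Consider a value that comes from a ranking $g$ that is not $B$-close to $f$.

*Step 1: a graph of discordant pairs with small degrees.* The *class* of paper $v$ is $(\bar f_v,\bar g_v)$. Each class has at most $n/M+1$ papers. Let $\Gamma$ be the graph of pairs that $\bar f$ and $\bar g$ order strictly and oppositely. It contains all but at most $n^2/M$ discordant pairs. It is a union of complete bipartite graphs between classes, which we call *bricks*.

Take a maximal union of bricks with maximum degree at most $2\Lambda$. If more than $Bn/k$ papers have degree at least $\Lambda$ in it, then it has at least $Bn\Lambda/(2k)$ edges. Otherwise, by maximality, it contains every edge of $\Gamma$ that avoids these papers. Since $g$ is not $B$-close to $f$, there are at least $Bn\Lambda/k-n^2/M\ge Bn\Lambda/(2k)$ such edges.

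Deleting bricks if necessary, we obtain a union of bricks $\Gamma'$ with maximum degree at most $2\Lambda$ and with between $Bn\Lambda/(2k)$ and $Bn\Lambda/k$ edges. Fix one such graph for each $\bar g$.

*Step 2: most cores contain many edges of $\Gamma'$.* For each student, draw an independent Poisson variable $N_b$ with mean $m/2$. Let $R_b$ be the set of the first $N_b$ entries of $S_b$, extended by fresh uniform papers if necessary. Whp $R_b\subseteq S_b$ for all but $n/k$ students. The sets $R_b$ are independent, and each contains every paper independently with probability
$$\rho=1-e^{-m/(2n)}\in\Big[\frac k{10n},\frac kn\Big].$$

Let $R$ be such a set, and let $Z$ be the number of edges of $\Gamma'$ inside it. Then
$$\mu:=\mathbb EZ\ge\frac{B\log k}{200},\qquad\operatorname{Var}Z\le\mu(1+4\Lambda\rho)\le5\mu\log k.$$
Let $X$ be the set of papers of degree above $1/\rho$ in $\Gamma'$, so that $|X|\le2B\Lambda$. Let $V$ count the ordered pairs of edges inside $R$, possibly equal, that share an endpoint outside $X$. Then $\mathbb EV\le3\mu$. Call $R$ *regular* if
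$$\mathbb E[Z\mid R\cap X]\ge\mu/2\quad\text{and}\quad\mathbb E[V\mid R\cap X]\le3\mu/\gamma.$$
By the inequalities of Chebyshev and Markov, $R$ is irregular with probability at most $4000/B+\gamma$. This is at most $2\gamma$ for large $B$.

Which sets are regular is determined by $X$, the classes of its members, the class sizes, and the pairs of classes that form the bricks of $\Gamma'$. The number of possibilities for these data is at most
$$\exp(O(\Lambda\log k))\,(n+1)^{M^2}\,2^{M^4}\le e^{\gamma^2n}$$
for large $k$ and $n$. For each possibility, more than $3\gamma n$ of the $R_b$ are irregular with probability at most $e^{-2\gamma^2n}$. So whp at most $3\gamma n$ of them are irregular, simultaneously for all $\bar g$.

We now use Janson's inequality [10, Theorem 2.14]. It concerns the number $Z'$ of members of an indexed family of non-empty sets that lie inside a random set with independent elements. It states that
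$$\Pr[Z'\le\mathbb EZ'-t]\le\exp(-t^2/(2\bar\Delta)),$$
where $\bar\Delta$ is the expected number of ordered pairs of intersecting members, possibly equal, that both lie inside the random set.

Condition on $R\cap X$, and apply this to the sets $e\setminus X$, where $e$ ranges over the edges with $e\not\subseteq X$ and $e\cap X\subseteq R$. We get
$$\Pr[R\text{ is regular and }Z\le\mu/4]\le e^{-\gamma\mu/96}\le k^{-\gamma B/19200}.$$
The probability that this happens for at least $\gamma n$ students is at most $2^nk^{-\gamma^2Bn/19200}$. For large $B$, this is at most $k^{-4n}$. A union bound over $\bar g$ now shows that whp, for every $\bar g$, all but $4\gamma n$ of the sets $R_b$ contain more than $\mu/4$ edges of $\Gamma'$.

*Step 3: the honest reports.* The expected number of bundles containing two papers with the same value of $\bar f$ is $O(n/k)$, and this number is concentrated by bounded differences. Set aside the owners of these bundles, and also the students whose set $R_b$ is not part of their bundle. Whp these are fewer than $\gamma n$ students.

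Condition on a valid configuration, cores, and sets $R_b$ with all the properties above. Consider a remaining honest student whose set $R_b$ contains more than $\mu/4$ edges of $\Gamma'$. On her bundle, $\bar f$ induces the true order, and $\bar g$ induces an order at distance at least $\mu/4$ from it. By (2), she fails to prefer $f$ to $g$ with probability at most $\lambda^{-1}k^{-\lambda B/800}$.

These failures are independent. For large $B$, the union bound of Step 2 shows that whp fewer than $\gamma n$ of them occur, for every $\bar g$. In total, at most $6\gamma n=\beta n$ honest students fail to prefer $f$ to $g$. This proves (P2). ∎
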